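# The Exact Expressive Power of Propositional LPOD and CR-Prolog₂ under Polynomial-Time Translations

Claude

*Autonomous unpublished manuscript*

**Abstract.** LPOD and CR-Prolog₂ add preferences to answer set programs. We determine exactly which families of solutions they can describe, for propositional programs without ordinary disjunction, when translations run in polynomial time and auxiliary atoms are projected away. For CR-Prolog₂, and for LPOD under the Pareto and inclusion criteria, a decisive quantity is the number of solver calls needed to find a *single* solution. It follows that CR-Prolog₂ has a polynomial-time translation into disjunctive programs. Assuming $\Theta_2^p\ne\Delta_2^p\ne\Sigma_2^p$, we obtain the complete list of translations among the four LPOD criteria, CR-Prolog₂, normal programs with and without weak constraints, and disjunctive programs. We also show that every strict partial order on the answer sets of a normal program, if it is tested by another normal program, can be compiled into LPOD under the inclusion criterion. This translation is randomized, with exponentially small error. Making it deterministic would imply exponential circuit lower bounds for $\mathrm{E}^{\mathrm{NP}}$.

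## 1 Introduction

An answer set program describes a family of solutions, and preference constructs let it keep only the best ones. Logic Programs with Ordered Disjunction (LPOD) (Brewka 2002) rank the atoms in a rule head, and one of four criteria combines the ranks of all rules. CR-Prolog₂ (Balduccini and Mellarkod 2003) also has rules that are used only when consistency requires them, and preferences among those rules. Lee and Yang (2018) asked whether these constructs can be compiled into standard ASP with auxiliary atoms. Their translations place copies of a program in separate "name spaces" and compare the copies in one pass, an approach that they propose for preference relations in general. As they point out, the result can be exponentially large after grounding.

Two questions remain. What can these languages describe when translations have to be efficient? And which preference relations can be compiled efficiently? The complexity of reasoning does not settle the first question. Brave reasoning is $\Sigma_2^p$-complete for LPOD under the Pareto and inclusion criteria (Brewka et al. 2004) and for disjunctive programs (Eiter and Gottlob 1995), and we will see that the same holds for CR-Prolog₂. Yet no two of these four languages are equivalent, unless complexity classes collapse.

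We answer the first question for propositional programs without ordinary disjunction. Consider a problem whose solutions can be recognized in $\Sigma_2^p$. Up to auxiliary atoms, a CR-Prolog₂ program describing *all* its solutions can be written down in polynomial time if and only if *one* solution can be found, or its absence detected, with logarithmically many solver calls. Pareto LPOD requires in addition that the existence of a solution be in NP. Inclusion LPOD has the same extra requirement but allows polynomially many calls. We characterize the other two criteria as well.

The characterization also leads to an answer to the second question. For any preference order that a normal program can test, linearly many name spaces and randomly chosen weak constraints yield one preferred answer set with high probability. Hence all preferred answer sets can be compiled into inclusion LPOD.

Sections 2 and 3 characterize LPOD and CR-Prolog₂. Section 4 compares the languages, and Section 5 treats arbitrary preference orders. All proofs are given in the appendix.

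## 2 The Expressive Power of LPOD

### 2.1 Review: LPOD

Programs are finite and propositional, and each comes with a finite signature containing its atoms. A *normal* rule has at most one head atom.

**Syntax:** An LPOD consists of normal rules and *ordered rules*
$$C^1\times\dots\times C^n\leftarrow \mathit{Body}\qquad(n\ge2).$$

**Semantics:** The $j$-th *option* of this rule is $C^j\leftarrow \mathit{Body},\ \mathit{not}\ C^1,\dots,\mathit{not}\ C^{j-1}$. Choosing one option for each ordered rule gives a *split program*. The answer sets of split programs are the *candidate answer sets*.

The *degree* of the rule in a candidate $S$ is 1 if $S$ falsifies its body. Otherwise it is the least $j$ with $C^j\in S$. Let $S^j$ be the set of ordered rules of degree $j$. There are four ways for $S$ to be better than $T$ (Brewka 2005).

1. **Cardinality:** for some $j$, $|S^j|>|T^j|$, and $|S^i|=|T^i|$ for all $i<j$.
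2. **Inclusion:** for some $j$, $S^j\supsetneq T^j$, and $S^i=T^i$ for all $i<j$.
3. **Pareto:** some rule has smaller degree in $S$ than in $T$, and none has larger degree.
4. **Penalty-sum:** the degrees have a smaller sum in $S$ than in $T$.

A candidate is *preferred* if no candidate is better.

We also consider normal programs with *weak constraints*, each having a nonnegative weight and a level written in binary. The *optimal* answer sets minimize the total weight of violated weak constraints, highest level first. The weak constraints are *unweighted* if they all have weight 1 and the same level.

### 2.2 Problems, Translations and Solver Calls

The *solutions* of a program are its answer sets, optimal answer sets or preferred answer sets, depending on the language.

A *problem* $R$ assigns to each string $x$ a signature $\sigma(x)$, computable in polynomial time, and a family $R(x)$ of subsets of $\sigma(x)$. A language *expresses* $R$ if a polynomial-time function maps each $x$ to a program $\Pi_x$ of that language, with signature including $\sigma(x)$, such that
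$$R(x)=\{S\cap\sigma(x)\mid S\text{ is a solution of }\Pi_x\}.$$
Several solutions may have the same projection.

A language $L$ *translates into* $L'$ if $L'$ expresses the problem that maps each $L$-program to its solutions. Equivalently, $L'$ expresses every problem that $L$ expresses. The translation is *one-to-one* if distinct solutions have distinct projections.

In a *solver call*, an algorithm submits a normal program. It receives an answer set of that program, or the reply "none" if there is no answer set. The algorithm must run in polynomial time and be correct whichever answer sets it receives. We use the following conditions on $R$, where $k$ is either "log", for $O(\log|x|)$ calls, or "poly", for polynomially many.

- **Ex:** deciding whether $R(x)\neq\emptyset$ is in NP.
- **Mem:** deciding whether $S\in R(x)$ is in $\Sigma_2^p$.
- **Find$_k$:** an algorithm with $k$ calls outputs a member of $R(x)$, or reports correctly that there is none.
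- **Comp$_k$:** an algorithm with $k$ calls outputs a normal program whose answer sets, projected onto $\sigma(x)$, form $R(x)$.

The classes $\Theta_2^p$ and $\Delta_2^p$ consist of the languages decided in polynomial time with logarithmically and polynomially many NP queries, respectively. We have $\Theta_2^p\subseteq\Delta_2^p\subseteq\Sigma_2^p$, and all three equal NP if NP = coNP.

**Example 1.** Let $x$ be a propositional formula.

- $R_1(x)$ contains only the lexicographically least model of $x$, if there is one. It satisfies Ex and Comp$_{\rm poly}$.
- $R_2(x)$ consists of the prime implicants of $x$. It satisfies Ex and Mem. It also satisfies Find$_{\rm poly}$, because we can take a model and drop literals one at a time.
- $R_3(x)$ is $\{\emptyset\}$ if $x$ is unsatisfiable and is empty otherwise. It satisfies Mem and Find$_{\log}$.

### 2.3 Characterizing the Four Preference Criteria

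For programs without preferences the answer is essentially known (Marek and Remmel 2003; Eiter and Gottlob 1995).

**Proposition 1.** *Normal programs express $R$ iff deciding $S\in R(x)$ is in NP. Disjunctive programs express $R$ iff $R$ satisfies Mem.*

With preferences, the cost of recognizing solutions is no longer the only consideration.

**Theorem 1.** *Each language on the left expresses a problem iff the problem satisfies the conditions on the right.*

| Language | Conditions |
|---|---|
| penalty-sum LPOD; normal programs with unweighted weak constraints | Ex, Comp$_{\log}$ |
| cardinality LPOD; normal programs with weak constraints | Ex, Comp$_{\rm poly}$ |
| Pareto LPOD | Ex, Mem, Find$_{\log}$ |
| inclusion LPOD | Ex, Mem, Find$_{\rm poly}$ |

The LPOD that we build for the last two rows has two independent parts. The first guesses a run of the algorithm that finds one solution $T$, and the preference forces this run to be correct. The second guesses a set $S$, a certificate for $S\in R(x)$, and an attempt to refute the certificate. Different choices of the set and certificate are made incomparable, and a successful refutation is preferred to a failed one.

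The preference cannot delete a wrong guess, since some candidate holding that guess remains optimal. It does ensure that such a candidate contains a refutation. The program then displays $T$ in place of $S$.

*Example 1 (Continued).* Cardinality LPOD expresses $R_1$. Inclusion LPOD expresses $R_2$, although being an implicant is a coNP-complete property. No LPOD criterion expresses $R_3$ unless NP = coNP.

**Example 2.** Let the input be a disjunctive program and a set $T$ of its atoms, and let the solutions be its answer sets together with $T$. Finding one solution takes no calls. So any disjunctive program can be turned into a Pareto LPOD in polynomial time once one of its answer sets is supplied.

## 3 The Expressive Power of CR-Prolog₂

### 3.1 Review: CR-Prolog₂

**Syntax:** A program consists of normal rules, ordered rules, and *cr-rules* of either kind, which are written with $\stackrel{+}{\leftarrow}$. Ordered rules and cr-rules carry indices. Atoms $\mathit{prefer}(r_1,r_2)$ may be derived by rules, so preferences can vary between answer sets.

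**Semantics:** A normal program $H_\Pi$ is formed as follows. Each cr-rule $r$ becomes an ordinary or ordered rule with $\mathit{appl}(r)$ added to its body. Each ordered rule $r$ is then replaced by
$$\begin{array}{l}
C^j\leftarrow \mathit{Body},\ \mathit{appl}(\mathit{choice}(r,j))\qquad(j\le n)\\
\mathit{fired}(r)\leftarrow \mathit{appl}(\mathit{choice}(r,j))\qquad(j\le n)\\
\mathit{prefer}(\mathit{choice}(r,j),\mathit{choice}(r,j+1))\qquad(j<n)\\
\leftarrow \mathit{Body},\ \mathit{not}\ \mathit{fired}(r).
\end{array}$$
Indices of cr-rules and terms $\mathit{choice}(r,j)$ are called *names*. Further rules define $\mathit{isPreferred}$ as the transitive closure of $\mathit{prefer}$ on names. Constraints require it to be irreflexive and forbid applying two names related by it.

A *generalized answer set* is an answer set of $H_\Pi$ together with some set of $\mathit{appl}$ facts. One such set $U$ *dominates* another, $S$, if for some names $r_1,r_2$,
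$$\mathit{appl}(r_1)\in U,\qquad \mathit{appl}(r_2)\in S,\qquad \mathit{isPreferred}(r_1,r_2)\in U\cap S.$$
The undominated generalized answer sets are the *candidates*. Take the candidates whose sets of applied names are inclusion-minimal among all candidates. Their projections onto the signature of $\Pi$ are the *preferred answer sets*.

### 3.2 Characterizing CR-Prolog₂

The definition nests two comparisons, which suggests the third level of the polynomial hierarchy. However, the inner comparison depends on only polynomially many bits. Say that a generalized answer set *witnesses* $(r_1,r_2)$ if it contains $\mathit{appl}(r_1)$ and $\mathit{isPreferred}(r_1,r_2)$. Let $G_\Pi$ be the set of witnessed pairs.

**Proposition 2.** *A generalized answer set $S$ is a candidate iff there is no $(r_1,r_2)\in G_\Pi$ such that $S$ contains both $\mathit{appl}(r_2)$ and $\mathit{isPreferred}(r_1,r_2)$.*

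Two generalized answer sets can dominate each other, so a program can discard even its best ones. This removes the condition Ex.

**Theorem 2.** *CR-Prolog₂ expresses a problem iff the problem satisfies Mem and Find$_{\log}$. The same holds for the fragment that has no ordered disjunction and gives preferences between names by facts only.*

**Corollary 1.** *CR-Prolog₂ translates in polynomial time into that fragment and into disjunctive programs. Deciding whether a program has a preferred answer set is $\Theta_2^p$-complete. Deciding whether a given atom belongs to one is $\Sigma_2^p$-complete.*

*Example 1 (Continued).* CR-Prolog₂ expresses $R_3$. Neither CR-Prolog₂ nor Pareto LPOD expresses $R_1$ unless $\Theta_2^p=\Delta_2^p$, because determining the last bit of the least model is $\Delta_2^p$-complete (Krentel 1988).

## 4 Translations among the Languages

In the following diagram, each criterion stands for LPOD under that criterion. By Theorem 1, normal programs with weak constraints occupy the position of cardinality, or of penalty-sum if the constraints are unweighted.

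```
              cardinality ---> inclusion ---> disjunctive
                   ^               ^               ^
                   |               |               |
 normal --->  penalty-sum --->  Pareto   ---> CR-Prolog2
```

**Theorem 3.**

*(a) If a directed path leads from $L$ to $L'$, then $L$ translates into $L'$. When $L$ is normal programs or an LPOD language, the translation can be made one-to-one.*

*(b) If $\Theta_2^p\ne\Delta_2^p\ne\Sigma_2^p$, there are no other translations between these languages.*

*(c) Each of the following translations exists iff $\Theta_2^p=\Delta_2^p$: inclusion into Pareto, inclusion into CR-Prolog₂, and cardinality into penalty-sum. CR-Prolog₂ translates into inclusion LPOD iff NP = coNP.*

Under the assumption in (b), the target language of Lee and Yang, normal programs with weak constraints, therefore admits polynomial-time ground translations for exactly two of the four criteria. It admits none for CR-Prolog₂. In the other direction, neither Pareto LPOD nor CR-Prolog₂ can simulate general weak constraints.

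## 5 Arbitrary Preference Orders to LPOD

### 5.1 Review: Preference Programs

Following the approach of asprin (Brewka et al. 2023), we let a program define the preference. Let $\Pi$ be a normal program with signature $\sigma$, where $|\sigma|=n\ge1$. A *preference program* is a normal program $Q$ that may use two copies $a',a''$ of each $a\in\sigma$, in rule bodies only. For answer sets $S,T$ of $\Pi$, write $S\succ T$ if
$$Q\cup\{a'\mid a\in S\}\cup\{a''\mid a\in T\}$$
has an answer set.

We call $(\Pi,Q)$ a *preference pair* if $\succ$ is irreflexive and transitive. An answer set $S$ is *preferred* if no answer set $T$ satisfies $T\succ S$. Translations need to be correct only on inputs that are preference pairs.

The pair is *ranked* if $Q$ is stratified apart from its constraints and there is a real-valued function $f$ with $S\succ T$ iff $f(S)>f(T)$. The function $f$ is not given, and it need not be efficiently computable.

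### 5.2 Turning a Preference Order into Weak Constraints

Repeatedly asking for a better answer set can take exponentially many steps. A random improvement, however, tends to eliminate a constant fraction of the better answer sets. The translation $\mathsf{pref2asp}(\Pi,Q)$ makes a whole sequence of such improvements in one pass.

Fix an error parameter $\lambda\ge1$, given in unary, and let $K=8(n+\lambda)$. For $t=0,\dots,K$, choose independently and uniformly an $(n+1)\times n$ matrix $M_t$ and an $(n+1)$-vector $b_t$ over $\mathbb F_2$. For a set $S$ with characteristic vector $s$, let $\mathit{key}_t(S)$ be the bit string $M_ts+b_t$ followed by $s$. The translation has three parts.

**1.** For each $t$, it contains a copy of $\Pi$ in which each atom $a$ is replaced by $a(t)$. We write $S_t$ for the subset of $\sigma$ held in name space $t$.

**2.** For $t\ge1$ and $a\in\sigma$, it contains
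$$\mathit{moved}(t)\leftarrow a(t),\ \mathit{not}\ a(t-1)\qquad\qquad \mathit{moved}(t)\leftarrow a(t-1),\ \mathit{not}\ a(t).$$
For each $t\ge1$ it also contains a copy of $Q$. In this copy $a'$ becomes $a(t)$, $a''$ becomes $a(t-1)$, all other atoms are new, and $\mathit{moved}(t)$ is added to every body.

**3.** Acyclic rules compute the bits of $\mathit{key}_0(S_0),\dots,\mathit{key}_K(S_K)$. Each bit has a weak constraint of weight 1 that penalizes the value 1. The levels strictly decrease along this sequence of bits.

The program has $O((n+\lambda)(|\Pi|+|Q|+n^2))$ occurrences of literals.

**Theorem 4.** *Let $(\Pi,Q)$ be a preference pair.*

*(a) The program $\mathsf{pref2asp}(\Pi,Q)$ has an answer set iff $\Pi$ does. With probability at least $1-2^{-\lambda}$, in every optimal answer set the set $S_K$ is preferred.*

*(b) A randomized polynomial-time algorithm outputs an LPOD whose inclusion-preferred answer sets, projected onto $\sigma$, are exactly the preferred answer sets of $(\Pi,Q)$, with probability at least $1-2^{-\lambda}$.*

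*(c) For ranked pairs, (b) also holds with the optimal answer sets of a normal program with weak constraints.*

These translations make no solver calls. They use only random bits and the text of $\Pi$ and $Q$.

### 5.3 Removing the Randomness

The *Linear Ordering Principle* (LOP) of Korten and Pitassi (2024) is the following search problem. Given a circuit defining a binary relation on $\{0,1\}^n$, find a violation of the axioms of a linear order, or else the least element. Below, $\mathrm E$ denotes deterministic time $2^{O(n)}$.

**Theorem 5.**

*(a) The following are equivalent.*

1. *Ranked pairs have a deterministic polynomial-time translation into normal programs with weak constraints.*
2. *Ranked pairs have such a translation into inclusion LPOD.*
3. *LOP can be solved in polynomial time with an NP oracle.*

*Each implies that some language in $\mathrm E^{\mathrm{NP}}$ requires circuits of size $2^{\Omega(n)}$.*

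*(b) Suppose that some language in $\mathrm E$ requires SAT-oracle circuits of size $2^{\Omega(n)}$ for all large $n$. Then the translations in Theorem 4(b) and (c) can be made deterministic.*

## 6 Related Work and Conclusion

We characterized the problems expressible in propositional LPOD and CR-Prolog₂, and showed that with randomization inclusion LPOD can represent every preference pair. Apart from $\mathsf{pref2asp}$, our translations pass through Boolean circuits, and we do not claim that they are practical or modular. The separations are conditional, and they concern translation time rather than size. We do not know whether the equivalence in Theorem 5(a), with inclusion LPOD as target, extends to all preference pairs.

Janhunen (1999) classifies nonmonotonic logics by translations that must also be modular. Our negative results do not assume modularity. The complexity of reasoning with weak constraints is due to Buccafurri et al. (2000). Eiter and Polleres (2006) and Gebser et al. (2011) integrate optimality tests into disjunctive programs, and the arrows from LPOD to disjunctive programs can already be obtained by such methods.

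Name spaces come from Lee and Yang (2018). We do not use their translation of CR-Prolog₂, which differs from the semantics on some programs. For $\{p\leftarrow \mathit{not}\ q;\ \ q\leftarrow \mathit{not}\ p;\ \ a\times b\leftarrow p\}$, the only preferred answer set is $\{q\}$, which applies no name. Their translation also returns $\{p,a\}$.

The closest results in complexity theory concern finding one optimum. Krentel (1988) encodes oracle computations as optimization problems, and the first two rows of Theorem 1 are an adaptation of his argument. Chen and Toda (1995) classify the task of selecting one maximal solution. Our solver calls are the witness queries of Buss et al. (1993), and Lemma 3(b) is the census technique (Hemachandra 1989). Fixing a guess while minimizing a flag follows Eiter and Gottlob (1993). What we add is that the cost of finding one solution determines, together with Mem and Ex, when the entire family can be expressed.

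The hashing estimate behind Theorem 4 is of the kind used for min-wise hashing (Broder et al. 2000). Shrinking a set by sampling with an NP oracle also underlies the theorem of Cai (2007), which covers linear orders through the work of Korten and Pitassi (2024). The circuit lower bound in Theorem 5 rests on Korten and Pitassi's reduction.

## Appendix A Proof of Proposition 1

A *frame* is a Boolean circuit that decides whether its input string $w$ is *valid* and computes a set $\mathit{out}(w)\subseteq\sigma$, possibly together with other data. Polynomial-time functions of $(x,w)$, with $w$ of polynomial length, yield a frame in time polynomial in $|x|$. We pad tuples to a fixed length when needed.

The normal program $\mathsf{gen}$ of a frame contains:

- the rules $w_i\leftarrow \mathit{not}\ \bar w_i$ and $\bar w_i\leftarrow \mathit{not}\ w_i$ for each input bit;
- the usual acyclic rules defining an atom for each gate;
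- a constraint requiring the validity gate to be true;
- for each $a\in\sigma$, a rule deriving $a$ from the gate for "$a\in \mathit{out}(w)$".

All atoms outside $\sigma$ are new. The answer sets of $\mathsf{gen}$ correspond one-to-one to the valid strings $w$, and they project to $\mathit{out}(w)$.

**Proof of Proposition 1.** Checking an answer set is in P for normal programs and in coNP for disjunctive programs. This gives necessity. If membership is in NP, use $\mathsf{gen}$ with $w$ consisting of a solution and its certificate.

If Mem holds, there is a polynomial-time predicate $\psi$, on strings of polynomial length, such that
$$S\in R(x)\iff\exists y\,\forall z\ \psi(x,u,z),\qquad\text{where }u=(S,y).\tag{1}$$
For fixed $x$, write $\psi$ as a monotone circuit in $u_i,\bar u_i,z_i,\bar z_i$, with a new output atom $g$. Take definite rules for its gates, rules copying $S$ from $u$ to $\sigma(x)$, and
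$$u_i\lor\bar u_i,\qquad z_i\lor\bar z_i,\qquad z_i\leftarrow g,\qquad \bar z_i\leftarrow g,\qquad \leftarrow \mathit{not}\ g.$$

A minimal model of the rules other than the constraint selects exactly one $u$. If $\psi$ holds for this $u$ and all $z$, every model selecting $u$ contains $g$, and hence all $z_i,\bar z_i$. There is then exactly one minimal model for $u$, and it satisfies the constraint.

If $\psi$ fails for some $z$, then $u$ and $z$ generate a model without $g$. It is strictly contained in every model for $u$ that contains $g$, so $u$ gives no answer set.

Thus the answer sets correspond one-to-one to the strings $u$ with $\forall z\,\psi(x,u,z)$. ∎

## Appendix B Proof of Theorem 1

**Lemma 1.** *Suppose a frame computes sets $B_j(w)\subseteq E_j$ for $j=1,\dots,q$, where the $E_j$ are disjoint and explicitly listed. In polynomial time one can construct an LPOD whose candidates correspond one-to-one to the valid strings $w$ and project to $\mathit{out}(w)$. In it, $w$ is better than $w'$*

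- *under inclusion, iff there is a first index $j$ with $B_j(w)\ne B_j(w')$, and $B_j(w)\subsetneq B_j(w')$ there;*
- *under cardinality, iff $(|B_1(w)|,\dots,|B_q(w)|)$ is lexicographically smaller than the list for $w'$;*
- *under Pareto with $q=1$, iff $B_1(w)\subsetneq B_1(w')$;*
- *under penalty-sum with $q=1$, iff $|B_1(w)|<|B_1(w')|$.*

**Proof.** For $e\in E_j$, let $g_e$ be the gate for "$e\in B_j(w)$". Using new atoms, add to $\mathsf{gen}$ the rule $c_e^1\times\dots\times c_e^{q+1}$ and the constraints
$$\leftarrow c_e^j,\ g_e\qquad\quad \leftarrow c_e^{q+1},\ \mathit{not}\ g_e\qquad\quad \leftarrow c_e^i\quad(i\ne j,\ q+1).$$
The $i$-th option derives $c_e^i$ alone. So for each valid $w$ exactly one option survives. The degree is $j$ if $e\notin B_j(w)$ and $q+1$ otherwise.

Hence the rules of degree $j\le q$ correspond to $E_j\setminus B_j(w)$, and all remaining rules have degree $q+1$. The claims follow from the four definitions. ∎

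We use Lemma 1 to minimize a number $v(w)\geq0$ in two ways. The *unary* representation, available when $v$ is polynomially bounded, is the single set $\{1,\dots,v(w)\}$. The *binary* representation has one singleton $E_j$ for each bit, most significant first, with $B_j(w)=E_j$ iff the bit is 1.

Now consider an algorithm with solver calls. By adding a clock and dummy calls, we may assume that it halts in polynomial time and makes exactly $k\ge1$ calls, even when given false replies.

A *run* $\rho$ on $x$ is a list of $k$ replies. Each is either "none" or an answer set of the program submitted at that point. Replies "none" are not checked, so runs exist and can be recognized in polynomial time. A run is *correct* if all its replies "none" are true. Its *value* $v(\rho)$ is the $k$-bit number whose $i$-th most significant bit is 1 iff reply $i$ is "none". A *least* run is one of minimum value.

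**Lemma 2** (after Krentel 1988). *Every least run is correct.*

**Proof.** Suppose that reply $i$ is a false "none". Keep the earlier replies, replace reply $i$ by an answer set, and reply "none" afterwards. This is a run of smaller value. ∎

**Lemma 3.**

*(a) If a frame computes a $b$-bit cost, then $b+1$ calls suffice to find a valid string of least cost or to detect that there is none.*

*(b) A list of $m$ NP questions, given in advance, can be answered with $O(\log(m+1))$ calls.*

*(c) A language decided with logarithmically many calls is in $\Theta_2^p$.*

**Proof.** (a) Use binary search, calling $\mathsf{gen}$ with a bound on the cost added to the validity condition.

(b) Let a valid string give each question either a correct certificate or a blank. Minimize the number of blanks using (a). The blanks then mark exactly the negative answers.

(c) Find the least value of a run by binary search with NP queries. Then ask whether some run of that value accepts. The answer is right by Lemma 2. ∎

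**Proof of Theorem 1.**

*Necessity.* A set is a candidate iff its degrees are defined and it is an answer set of the split program whose options are given by those degrees. To see this, start with any split program having $S$ as an answer set. If a rule body is false in $S$, the choice of option is irrelevant. If the body is true and the degree is $j$, the chosen option has number at least $j$. An option with a larger number disappears in the reduct, and replacing it by option $j$ only adds a rule whose head is in $S$. The converse is immediate.

Candidates can therefore be recognized in polynomial time, and preferred answer sets in coNP. This gives Mem.

Suppose there are $m$ ordered rules, with heads of length at most $d$. Define
$$r_{\rm ps}(S)=\sum_{j=1}^d j\,|S^j|,\qquad r_{\rm c}(S)=\sum_{j=1}^d\bigl(m-|S^j|\bigr)(m+1)^{d-j}.$$
Being better under penalty-sum means having smaller $r_{\rm ps}$, and being better under cardinality means having smaller $r_{\rm c}$. A Pareto improvement decreases $r_{\rm ps}$, and an inclusion improvement decreases $r_{\rm c}$. So a candidate minimizing the appropriate number is preferred. In particular, a preferred answer set exists iff a candidate does, which gives Ex.

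The number $r_{\rm ps}$ has logarithmically many bits, and $r_{\rm c}$ has polynomially many. Lemma 3(a) now gives the Find conditions.

For the Comp conditions, find the minimum and output $\mathsf{gen}$ for the candidates attaining it. If there is no candidate, output an inconsistent program. The same argument applies to weak constraints. Their levels can be combined into one cost with polynomially many bits, or logarithmically many in the unweighted case.

*Sufficiency for the first two rows.* A valid string is a triple $(\gamma,\rho,A)$, where

- $\gamma$ is an NP certificate for $R(x)\ne\emptyset$;
- $\rho$ is a run of the Comp algorithm that outputs a normal program;
- $A$ is an answer set of that program.

Its output is $A\cap\sigma(x)$. Minimize $v(\rho)$ by Lemma 1, in unary for penalty-sum and in binary for cardinality. The unary representation has polynomial size because $k=O(\log|x|)$ in that case. For weak constraints, penalize the corresponding gates $g_e$ directly, using decreasing levels in the binary case.

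If $R(x)=\emptyset$, nothing is valid. Otherwise every least run is correct, so its program has answer sets, and they project exactly to $R(x)$. The optimal triples are thus the valid triples with a least run, and their outputs form $R(x)$.

*Sufficiency for the last two rows.* Take $\psi$ as in (1). A valid string is $w=(\gamma,\rho,u,z)$, where $\gamma$ is as above, $\rho$ is a run of the Find algorithm, and $u=(S,y)$ and $z$ are arbitrary. Let $T(\rho)$ be the output of $\rho$ if this is a subset of $\sigma(x)$, and $\emptyset$ otherwise. Define
$$\mathit{out}(w)=\begin{cases}S&\text{if }\psi(x,u,z),\\ T(\rho)&\text{otherwise.}\end{cases}\tag{2}$$
Let $\tau(u,z)$ consist of the pairs $(i,u_i)$ for all bit positions $i$ of $u$, together with an extra element $\star$ if $\psi(x,u,z)$ holds. Then $\tau(u',z')\subsetneq\tau(u,z)$ iff $u'=u$, $\psi(x,u,z)$ is true and $\psi(x,u,z')$ is false.

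For Pareto, apply Lemma 1 to one set, the disjoint union of $\{1,\dots,v(\rho)\}$ and $\tau(u,z)$. For inclusion, apply it to the binary representation of $v(\rho)$ followed by $\tau(u,z)$. The components $\rho$ and $(u,z)$ vary independently. So in both cases a valid $w$ is preferred iff
$$\rho\text{ is least, and either }\neg\psi(x,u,z)\text{ or }\forall z'\,\psi(x,u,z').\tag{3}$$

If $R(x)=\emptyset$, nothing is valid. Otherwise let $w$ satisfy (3). If $\psi(x,u,z)$ is false, the output is $T(\rho)$, which belongs to $R(x)$ by Lemma 2. If it is true, the output is $S$, which belongs to $R(x)$ by (1).

Conversely, let $S\in R(x)$. Choose $y$ as in (1), a certificate $\gamma$, a least run, and any $z$. The resulting string satisfies (3) and has output $S$. ∎

**Remark.** Both constructions run in polynomial time on every input. Their correctness on a particular $x$ requires only that the algorithm, the NP certificates and, where used, the equivalence (1) be correct on that $x$.

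## Appendix C Proofs of Proposition 2, Theorem 2 and Corollary 1

**Proof of Proposition 2.** By definition, $U$ dominates $S$ through $(r_1,r_2)$ iff $U$ witnesses this pair and $S$ contains $\mathit{appl}(r_2)$ and $\mathit{isPreferred}(r_1,r_2)$. Such a $U$ differs from $S$, because related names cannot both be applied. Quantifying over $U$ gives the claim. ∎

**Lemma 4.** *Suppose a frame computes $A(w)\subseteq E$, where $E$ is an explicit set of new names with a strict partial order. Suppose that for valid $w$ the set $A(w)$ never contains two comparable names. In polynomial time one can construct a program in the fragment of Theorem 2 whose generalized answer sets correspond one-to-one to the valid strings. The one for $w$ projects to $\mathit{out}(w)$, applies exactly $A(w)$, and interprets $\mathit{isPreferred}$ as the given order.*

**Proof.** Let $g_e$ be the gate for "$e\in A(w)$". Add to $\mathsf{gen}$ the order as $\mathit{prefer}$ facts and, for each $e\in E$ with a new atom $t_e$,
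$$e:\ t_e\stackrel{+}{\leftarrow}\qquad\quad \leftarrow t_e,\ \mathit{not}\ g_e\qquad\quad\leftarrow g_e,\ \mathit{not}\ t_e.$$
The atom $t_e$ holds iff $e$ is applied, so the applied set must be $A(w)$. By assumption this set satisfies the constraints of $H_\Pi$. ∎

**Proof of Theorem 2.**

*Necessity.* Generalized answer sets can be recognized in polynomial time. For a set $G$ of pairs, say that a generalized answer set *passes* $G$ if it meets the condition of Proposition 2 with $G$ in place of $G_\Pi$.

To verify $S\in R(x)$, guess a set $G$, a witness for each of its pairs, and a generalized answer set $S^*$ that passes $G$ and projects to $S$. Then check, for all generalized answer sets $U$, that

- every pair witnessed by $U$ belongs to $G$; and
- if $U$ passes $G$, its applied set is not a proper subset of that of $S^*$.

The guessed witnesses and the first check force $G=G_\Pi$. By Proposition 2, $S^*$ is then a candidate, and the second check states its minimality. This proves Mem.

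For Find$_{\log}$, compute $G_\Pi$ by Lemma 3(b). Candidates can now be recognized in polynomial time. By Lemma 3(a), find one that applies the fewest names, or detect that there is none.

*Sufficiency.* We use the notation of Appendix B. A valid string is $w=(\rho,u,z,\beta)$, where $\rho$ is a run of the Find algorithm and $\beta\in\{0,1\}$. Its output is given by (2).

The names are $\ell_0,\dots,\ell_{2^k-1}$, the possible elements of $\tau(u,z)$, and $a_0,a_1,b_0,b_1$. There are polynomially many of them. Prefer $\ell_i$ to $\ell_j$ when $i<j$, $a_0$ to $a_1$, and $b_0$ to $b_1$. Put
$$A(w)=\{\ell_{v(\rho)}\}\cup\tau(u,z)\cup\begin{cases}\{a_\beta,b_{1-\beta}\}&\text{if }\rho\text{ reports that there is no solution},\\ \emptyset&\text{otherwise,}\end{cases}$$
and apply Lemma 4.

A string whose run is not least is dominated through the names $\ell_i$. A string whose run reports no solution is dominated by the string obtained by flipping $\beta$. No other string is dominated.

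If $R(x)=\emptyset$, every least run reports this, so there are no candidates. Otherwise no least run does, and the candidates are all strings with a least run. Their applied sets differ only in $\tau(u,z)$. The minimal ones are therefore described by (3), and their outputs form $R(x)$ as before. ∎

For a set $L$ of strings, define three problems with signature $\{a\}$.

| | if $x\in L$ | if $x\notin L$ |
|---|---|---|
| $R_L^{=}(x)$ | $\{\{a\}\}$ | $\{\emptyset\}$ |
| $R_L^{+}(x)$ | $\{\emptyset,\{a\}\}$ | $\{\emptyset\}$ |
| $R_L^{?}(x)$ | $\{\emptyset\}$ | no solutions |

**Proof of Corollary 1.** The translations follow from Theorem 2 and Proposition 1. The upper bounds follow from Find$_{\log}$ with Lemma 3(c), and from Mem. For hardness, Theorem 2 shows that CR-Prolog₂ expresses $R_L^?$ for every $L\in\Theta_2^p$ and $R_L^+$ for every $L\in\Sigma_2^p$. ∎

## Appendix D Proof of Theorem 3

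**(a)** Translations compose, so it suffices to treat the eight arrows. A normal program is an LPOD with no ordered rules, and the arrow leaving CR-Prolog₂ is Corollary 1. For an LPOD source, use the frame whose valid strings are the characteristic vectors of candidates.

- Penalty-sum into cardinality or Pareto: apply Lemma 1 to $r_{\rm ps}$ in unary.
- Cardinality into inclusion: apply Lemma 1 to $r_{\rm c}$ in binary.
- Pareto into inclusion or CR-Prolog₂: take the set of pairs $(r,j)$ such that rule $r$ has degree greater than $j$. Apply Lemma 1 with $q=1$, or Lemma 4 with the empty order.
- Inclusion into disjunctive programs: being preferred is in coNP, so the construction of Appendix A applies with $y$ empty.

These translations are one-to-one.

**(b)** Each of four translations would cause a collapse.

1. *Penalty-sum into normal.* For $L\in\mathrm{coNP}$, the source expresses $R_L^=$. If normal programs do, then $L\in\mathrm{NP}$.
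2. *Cardinality into CR-Prolog₂.* For $L\in\Delta_2^p$, the source expresses $R_L^=$. If the target does, then Find$_{\log}$ and Lemma 3(c) give $L\in\Theta_2^p$.
3. *Pareto into cardinality.* For $L\in\Sigma_2^p$, the source expresses $R_L^+$. If the target does, then Comp$_{\rm poly}$ and one further NP query give $L\in\Delta_2^p$.
4. *CR-Prolog₂ into inclusion.* For $L\in\mathrm{coNP}$, the source expresses $R_L^?$. If the target does, then Ex gives $L\in\mathrm{NP}$.

Each conclusion contradicts the assumption. Every translation not given by a path yields one of these four after composition with arrows:

| Target | Sources without a path to it | Case |
|---|---|---|
| normal | all other languages | 1 |
| penalty-sum, Pareto, CR-Prolog₂ | cardinality, inclusion, disjunctive | 2 |
| penalty-sum, cardinality | Pareto, inclusion, CR-Prolog₂, disjunctive | 3 |
| Pareto, inclusion | CR-Prolog₂, disjunctive | 4 |

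**(c)** Each of the first three translations yields case 2, and hence $\Theta_2^p=\Delta_2^p$.

Conversely, assume this equality and take an algorithm with polynomially many calls. Answer each call with the lexicographically first answer set, if there is one. The output is then a function computable in polynomial time with an NP oracle. After padding, the language of pairs $(x,i)$ whose $i$-th output bit is 1 lies in $\Delta_2^p=\Theta_2^p$.

A $\Theta_2^p$ machine has only polynomially many possible queries on a given input, and these can be listed in advance. List them for every $i$ and apply Lemma 3(b). This computes the output with logarithmically many calls. So Find$_{\rm poly}$ implies Find$_{\log}$, and Comp$_{\rm poly}$ implies Comp$_{\log}$. Theorems 1 and 2 give the three translations.

The last claim follows from case 4 in one direction. In the other, if NP = coNP, then Mem places membership in NP and Proposition 1 applies. ∎

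## Appendix E Proof of Theorem 4

**(a)** Split off the copies of $\Pi$ and the definitions of $\mathit{moved}$ (Lifschitz and Turner 1994). Copy $t$ of $Q$ is inactive when $S_t=S_{t-1}$. Otherwise it has an answer set iff $S_t\succ S_{t-1}$.

So the sequences $S_0,\dots,S_K$ that occur in answer sets are exactly the sequences of answer sets of $\Pi$ in which each term equals its predecessor or is better. This proves the first claim.

Suppose that $\Pi$ has an answer set. Every initial segment of such a sequence can be completed by repetition, and each key function is injective. All optimal answer sets therefore hold the same sequence. In it, $S_0$ minimizes $\mathit{key}_0$ among all answer sets, and $S_t$ minimizes $\mathit{key}_t$ on
$$D=\{S_{t-1}\}\cup\{S\mid S\succ S_{t-1}\}.$$
In particular, $D$ is independent of $(M_t,b_t)$.

Let $d(S)$ be the number of answer sets better than $S$. Condition on $S_{t-1}$ and put $N=|D|=d(S_{t-1})+1\le2^n$. By transitivity, every answer set better than a member of $D$ lies in $D$. Since $\succ$ is asymmetric,
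$$d(S)\le N-1\ \text{ for }S\in D,\qquad\quad\sum_{S\in D}d(S)\le\frac{N(N-1)}2.\tag{4}$$

Read $h(S)=M_ts+b_t$ as an integer below $2^{n+1}$. These values are uniform and pairwise independent. Choose a power of two $\theta\ge1$ such that $p=\theta/2^{n+1}$ satisfies $1/4<Np\le1/2$.

If $S$ is the only member of $D$ with $h(S)<\theta$, then $S_t=S$. Hence, for each $S\in D$,
$$\Pr[S_t=S]\ \ge\ p-(N-1)p^2\ \ge\ \frac{Np\,(1-Np)}N\ \ge\ \frac3{16N}\ >\ \frac1{6N}.$$
Together with (4), this gives
$$\mathbb E\bigl[N-1-d(S_t)\bigr]\ \ge\ \frac1{6N}\sum_{S\in D}\bigl(N-1-d(S)\bigr)\ \ge\ \frac{N-1}{12}.$$
Removing the conditioning, $\mathbb E[d(S_t)]\le\frac{11}{12}\,\mathbb E[d(S_{t-1})]$.

Since $(11/12)^8<1/2$ and $d(S_0)<2^n$, we obtain $\mathbb E[d(S_K)]\le2^{-\lambda}$. By Markov's inequality, $d(S_K)=0$ with probability at least $1-2^{-\lambda}$.

**(b)** Regard $\lambda$ and the random bits as part of the input. Being preferred is in coNP, so an equivalence of the form (1) is available. For a preference pair, a preferred answer set exists iff $\Pi$ has an answer set, which supplies the NP certificates.

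Use the following Find algorithm: construct $\mathsf{pref2asp}(\Pi,Q)$, find an optimal answer set by Lemma 3(a), and return $S_K$, or report that there is none. It makes polynomially many calls. By (a), for all but a $2^{-\lambda}$ fraction of the random strings it is correct whichever answer sets it receives. Apply the inclusion construction of Appendix B and the remark that follows it.

**(c)** Let the pair be ranked and let $T$ be preferred. The preferred answer sets are then exactly the answer sets $S$ for which $T\succ S$ fails. This condition can be checked in polynomial time, because $Q$ is stratified apart from its constraints.

After finding $T$ as in (b), the algorithm can therefore output $\mathsf{gen}$ for these sets, or an inconsistent program if there is no $T$. Apply the weak-constraint construction of Appendix B to this Comp algorithm. ∎

## Appendix F Proof of Theorem 5

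We use three published results. *Range Avoidance* is the problem of finding a string outside the range of a given circuit that has more outputs than inputs.

- Range Avoidance is solvable in polynomial time with oracles for NP and LOP (Korten and Pitassi 2024).
- If Range Avoidance is solvable in polynomial time with an NP oracle, then some language in $\mathrm E^{\mathrm{NP}}$ requires circuits of size $2^{\Omega(n)}$ (Korten 2021).
- Under the hypothesis of (b), one can compute, in time polynomial in $s$, a list of strings on which every SAT-oracle circuit of size $s$ has acceptance frequency within $1/10$ of its acceptance probability (Klivans and van Melkebeek 2002).

**(a)** Statement 1 implies statement 2 by Theorems 1 and 3(a).

Assume statement 2 and consider an instance of LOP. Use the NP oracle to search for a violation of the order axioms. If there is none, let $\Pi$ generate all $n$-bit strings, and let $Q$ evaluate the given circuit, treating smaller strings as better. This pair is ranked, and its only preferred answer set encodes the least element. Translate it, and find an inclusion-preferred answer set with polynomially many calls, as Theorem 1 allows. An NP oracle can simulate these calls, so statement 3 holds.

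Assume statement 3 and consider a ranked pair. Order all subsets of $\sigma$ as follows. The answer sets of $\Pi$ come first, with better ones earlier and ties broken lexicographically. The remaining sets follow in lexicographic order. This is a linear order, and a circuit for it can be constructed in polynomial time.

Find its least element $T$ with the NP oracle. If $T$ is not an answer set, then $\Pi$ has none. Otherwise $T$ is preferred. The argument for Theorem 4(c) now gives a Comp algorithm without random bits, and Appendix B gives statement 1.

The circuit lower bound follows from statement 3 and the first two results above.

**(b)** Take $\lambda=1$ and suppose that $\Pi$ has an answer set, which one call decides. Given the random string, an NP oracle lets us compute $S_K$ and test whether it is preferred in polynomial time. So the successful strings are recognized by a SAT-oracle circuit of polynomial size. By Theorem 4(a), they form at least half of all strings.

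The list supplied by the third result therefore contains a successful string. Trying each member of the list gives a deterministic Find algorithm with polynomially many calls. Use it in place of the randomized algorithm in the proofs of Theorem 4(b) and (c). ∎
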